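# Hammerstein Equations with Strongly Accretive Nonlinearities and the Geometry of Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Hammerstein integral equations with a scalar kernel and an unknown taking values in a real Banach space $X$. A kernel is *admissible* for $X$ if the equation is uniquely solvable for every Lipschitz, strongly accretive nonlinearity. Suppose that $\ell_p(X)$ is isometric to a subquotient of an ultrapower of $X$, as happens for infinite-dimensional $L_p$ spaces. We then characterize the admissible kernels by a change of measure and solve the equations by an explicit inertial algorithm. We also prove that all these kernels are admissible for another space $Y$ if and only if $Y$ is isometric to such a subquotient. Among continuous kernels that are positive on the diagonal, those admissible for every Banach space are exactly the signed Green kernels. If such a kernel is symmetric, positive semidefinite, $C^2$ and not of rank one, it is admissible exactly for Hilbert spaces.

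**Keywords:** Hammerstein equations; accretive maps; Green kernels; subquotients; inertial algorithm

**MSC:** 47H30; 47H06; 46B07; 46C15; 47J25

## 1. Introduction

A map $A$ on a real Banach space $X$ is *accretive* if
$$\|z-z'\|\le\|z-z'+s(Az-Az')\|\qquad(z,z'\in X,\ s>0).$$
For such a map, consider the string equation $-u''+Au=g$ and the beam equation $u''''+Au=g$. Once boundary conditions are imposed, both become Hammerstein equations
$$u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=w(x),\qquad u,w\in C(\Omega;X).\tag{1}$$
We abbreviate (1) as $u+KFu=w$.

Throughout, $\Omega$ is the closure of a bounded connected open subset of $\mathbb R^d$, and Banach spaces are real and nonzero. A *kernel* is a real function $k$ such that $x\mapsto k(x,\cdot)$ is continuous from $\Omega$ into $L_1(\Omega)$. This includes continuous kernels and the usual weakly singular and Volterra kernels.

Let $\mathcal F(X)$ consist of the continuous maps $f:\Omega\times X\to X$ for which there are $\alpha,L>0$ such that every $f(y,\cdot)$ is $L$-Lipschitz and every $f(y,\cdot)-\alpha I$ is accretive. A kernel is *admissible for $X$*, written $k\in\mathcal K(X)$, if (1) has exactly one solution for all $f\in\mathcal F(X)$ and all $w$.

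The theory begun by Hammerstein [1], and developed by Dolph and Minty [2] and Brezis and Browder [3], yields the following.

**Theorem 1** (see [2,3]). *A continuous kernel with $\iint k(x,y)g(x)g(y)\,dx\,dy\ge0$ for all $g\in C(\Omega)$ is admissible for every Hilbert space.*

To go beyond Hilbert spaces, Chidume and Zegeye [4] studied the abstract equation with both operators accretive. Their approach leads to the following statement, which is our starting point.

**Theorem 2** (Chidume, Adamu and Nnakwe [5]). *Let $E$ be $q$-uniformly smooth, and let $F,K:E\to E$ be continuous and strongly accretive with sufficiently large constants. If $u+KFu=0$ is solvable, an explicit inertial iteration with suitable parameters converges strongly to a solution.*

**Remark 1.**

1. A compact operator on an infinite-dimensional space is never strongly accretive. On $L_p[0,1]$, with $1<p<\infty$ and $p\ne2$, a nonzero compact linear $K$ is not even accretive. Indeed, $(I+K)^{-1}$ would be a contraction, whereas $\|I+T\|>1$ for every compact $T\ne0$ [6]. Integral equations therefore need a different hypothesis on $K$.
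2. For Volterra kernels, sufficient conditions valid in every Banach space are due to Crandall and Nohel [7] and Clément and Nohel [8]. Gripenberg [9] showed that a smooth reflexive space in which inverses of accretive relations are accretive is isomorphic to a Hilbert space.
3. Matrix analogues of (1) have been studied for scalar unknowns [10], for inner product norms [11] and for general norms [12].

**Question 1.** Which kernels are admissible for a given Banach space, and how does the answer depend on the space?

Write $Y\preceq X$ if $Y$ is isometric to a quotient of a closed subspace of an ultrapower of $X$. For $1\le p<\infty$, call $X$ *$p$-closed* if $\ell_p(X)\preceq X$. Examples are the infinite-dimensional spaces $L_p(\mu)$, the Schatten class $S_p$, and $L_p([0,1];Z)$ for any $Z$. Spaces of trivial type, such as $c_0$ and $C[0,1]$, are $p$-closed for every $p$.

We answer Question 1 for all $p$-closed spaces. Theorem 4 describes $\mathcal K(X)$, and Theorem 5 shows that, for $p$-closed $X$ and arbitrary $Y$,
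$$\mathcal K(X)\subset\mathcal K(Y)\iff Y\preceq X.$$
Theorem 6 identifies the kernels admissible for every space. Theorem 7, which assumes nothing about $X$, shows that a single admissible kernel that is $C^2$ and nondegenerate at one diagonal point forces $X$ to be a Hilbert space. Theorem 8 gives an inertial algorithm for all admissible kernels in $p$-closed spaces.

Several ideas are borrowed. The separation argument in Theorem 4 follows those used for diagonal stability [13] and in robust control [14]. The spectral radius test in Theorem 6 has a counterpart in [15]. The last step of Theorem 5 is in the spirit of the descriptions of subquotients by Kwapień [16] and Hernandez [17].

## 2. Preliminaries

We use the following known results.

**Lemma 1** (see [18,19]). *A space is finitely representable in $X$ if and only if it embeds isometrically in an ultrapower of $X$. The relation $\preceq$ is transitive. The space $\ell_1$ is finitely representable in $X$ if and only if $X$ has trivial type (Pisier). The space $\ell_2$ is finitely representable in every infinite-dimensional space (Dvoretzky).*

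Every Banach space is a quotient of some $\ell_1(\Gamma)$. Hence $Y\preceq X$ for all $Y$ when $X$ has trivial type.

**Lemma 2** (Barbu [20], Chapter 3). *In any Banach space, the sum of a set-valued $m$-accretive operator and a continuous, everywhere defined accretive map is $m$-accretive.*

**Lemma 3** (Krein and Rutman; see [21]). *A positive compact operator on $C(\Omega)$ with spectral radius $\varrho>0$ has a nonnegative eigenfunction with eigenvalue $\varrho$.*

The operator $K$ of a kernel has norm $\max_x\|k(x,\cdot)\|_1$ on every $C(\Omega;X)$. On $C(\Omega)$, the kernel operators form the norm closure of the finite sums $\sum\varphi_i\otimes\psi_i$ with $\varphi_i\in C(\Omega)$ and $\psi_i\in L_\infty(\Omega)$. They are therefore compact and form a left ideal. Thus, if $I+\lambda K$ is injective on $C(\Omega)$, it is invertible, and
$$R_\lambda:=\lambda(I+\lambda K)^{-1}K=I-(I+\lambda K)^{-1}$$
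has a kernel $r_\lambda$. We then say that $R_\lambda$ *exists*. Identities between these operators extend to $C(\Omega;X)$ by density of $C(\Omega)\otimes X$. We write $|R_\lambda|$ for the operator with kernel $|r_\lambda|$.

A vector $v$ is *outward* at $u\ne0$ if $\langle v,j\rangle>0$ for every $j\in X^*$ with $\|j\|=1$ and $\langle u,j\rangle=\|u\|$. Equivalently, $\|u-tv\|<\|u\|$ for some $t>0$. This condition is open in $(u,v)$, and it is preserved when either vector is multiplied by a positive number.

## 3. Main Results

We say that a kernel operator $R$ satisfies $(G_X)$ if, for every $\theta\in(0,1)$, there is $C>0$ such that
$$\|g\|_\infty\le C\max_{x\in\Omega}\big(\|g(x)\|-\theta\|Rg(x)\|\big),\qquad g\in C(\Omega;X).\tag{2}$$

**Lemma 4.** *If $(G_X)$ fails, there are $\theta'<1$ and a nonzero $g\in C(\Omega;X)$ such that $\|g(x)\|\le\theta'\|Rg(x)\|$ on $\Omega$ and $Rg$ has no zero on $\operatorname{supp}g$.*

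**Proof.** For some $\theta<1$ there are $g_n$ with $\|g_n\|_\infty=1$ and
$$\|g_n(x)\|\le\theta\|Rg_n(x)\|+1/n.$$
The functions $\|Rg_n(\cdot)\|$ are bounded and equicontinuous. We may assume that they converge uniformly to a function $a$, and then $\max a\ge1/\theta$.

Let $r$ be the kernel of $R$. Its rows form a compact subset of $L_1(\Omega)$, so
$$\omega(\delta):=\sup_x\int_{\{0<a<2\delta\}}|r(x,y)|\,dy\longrightarrow0\qquad(\delta\to0).$$
Choose a continuous $\chi:\Omega\to[0,1]$ equal to $0$ on $\{a\le\delta\}$ and to $1$ on $\{a\ge2\delta\}$. Put $g=\chi g_n$. For fixed $\delta$ and $n\to\infty$,
$$\|Rg-Rg_n\|_\infty\le2\delta\omega(\delta)+o(1).$$
On the set $\{a\ge\delta\}$, which contains $\operatorname{supp}g$, it follows that
$$\|Rg(x)\|\ge(1-2\omega(\delta)-o(1))a(x),\qquad\|g(x)\|\le(\theta+o(1))a(x).$$
Take $\delta$ small and then $n$ large. The first inequality also shows that $g\ne0$. ∎

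**Lemma 5.** *If $Y\preceq X$, then $(G_X)$ implies $(G_Y)$.*

**Proof.** Both sides of (2) are continuous in $g$, so it suffices to test functions with values in finite-dimensional subspaces. Hence (2) passes to ultrapowers and to subspaces.

Let $Q:Z\to Y$ be a quotient map, let $g\in C(\Omega;Y)$ and let $\eta>0$. Lift finitely many values of $g$ with almost the same norms, and combine them by a fine partition of unity. This gives $\tilde g\in C(\Omega;Z)$ with
$$\|Q\tilde g-g\|_\infty\le\eta,\qquad\|\tilde g(x)\|\le\|g(x)\|+\eta.$$
Then $\|R\tilde g(x)\|\ge\|Rg(x)\|-\|R\|\eta$. Apply (2) to $\tilde g$ and let $\eta\to0$. ∎

**Lemma 6.** *Let $A:X\to X$ be $L$-Lipschitz, with $A-\alpha I$ accretive. If $0<h<\alpha/L^2$, then $I-hA$ is Lipschitz with constant $(1+h^2L^2)/(1+h\alpha)<1$.*

**Proof.** Put $z''=z'+h(Az-Az')$, so that $z-z''=(I-hA)z-(I-hA)z'$. Then
$$\begin{aligned}(1+h\alpha)\|z-z''\|&\le\|z-z''+h(Az-Az'')\|\\&=\|z-z'+h(Az'-Az'')\|\le(1+h^2L^2)\|z-z'\|.\qquad∎\end{aligned}$$

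In every space, admissibility is decided by linear equations.

**Theorem 3.** *For any kernel $k$ and any Banach space $X$, the following are equivalent.*

*(a) $k\in\mathcal K(X)$.*

*(b) Equation (1) has a solution for every $w$ and every $f\in\mathcal F(X)$ linear in its second variable.*

*(c) For every such linear $f$, the only solution with $w=0$ is $u=0$.*

*(d) For every $\lambda>0$, $R_\lambda$ exists and satisfies $(G_X)$.*

*In particular, $Y\preceq X$ implies $\mathcal K(X)\subset\mathcal K(Y)$.*

**Proof.** Clearly (a) implies (b).

(b)⇒(c). If $I+KF$ is not injective, let $t\in(0,1]$ be the least number for which $I+tKF$ is not invertible. A noninvertible limit of invertible operators is not surjective. Otherwise its adjoint would be bounded below, the nearby inverses would be uniformly bounded, and the limit would be invertible. Thus (b) fails for $tf$.

(c)⇒(d). Taking $f(y,z)=\lambda z$ shows that $R_\lambda$ exists. Suppose that $(G_X)$ fails. Take $g$ and $\theta'$ from Lemma 4, put $u=R_\lambda g$, and fix $\theta''\in(\theta',1)$.

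A partition of unity gives a norm-continuous map $\varphi$ from $\Omega$ to the unit ball of $X^*$ such that $\langle u(x),\varphi(x)\rangle\ge\theta''\|u(x)\|$ on $\operatorname{supp}g$. Define
$$T(x)z=\frac{\langle z,\varphi(x)\rangle}{\langle u(x),\varphi(x)\rangle}\,g(x)$$
on $\operatorname{supp}g$, and $T(x)=0$ elsewhere. Then $T$ is norm-continuous, $\|T(x)\|\le\theta'/\theta''<1$, and $T(x)u(x)=g(x)$. Hence $f(x,z)=\lambda(z-T(x)z)$ belongs to $\mathcal F(X)$, and
$$u+KFu=(I+\lambda K)u-\lambda Kg=0.$$
Since $u\neq0$, this contradicts (c).

(d)⇒(a). By Lemma 6, for large $\lambda$ the map $Tu=u-Fu/\lambda$ is pointwise Lipschitz with a constant $\theta<1$. Put $G_t=I-tR_\lambda T$ for $0\le t\le1$. Equation (1) is equivalent to $G_1u=(I+\lambda K)^{-1}w$.

Let $e=G_tu-G_tu'$ and $g=t(Tu-Tu')$. Then $u-u'=R_\lambda g+e$, and so
$$\|g(x)\|\le\theta\|R_\lambda g(x)\|+\|e\|_\infty.$$
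By (2), $\|u-u'\|_\infty\le C'\|e\|_\infty$, with $C'$ independent of $t$. By the contraction principle, if $G_t$ is bijective, then so is $G_s$ whenever $|s-t|C'\|R_\lambda\|<1$. Starting from $G_0=I$, we reach $G_1$ in finitely many steps.

The last assertion follows from Lemma 5. ∎

For a finite Borel measure $\rho$ on $\Omega$, put $\|g\|_{p,\rho}=(\int\|g\|^p\,d\rho)^{1/p}$.

**Theorem 4.** *Let $X$ be $p$-closed.*

*(i) A kernel belongs to $\mathcal K(X)$ if and only if, for all $\lambda>0$ and $c>1$, $R_\lambda$ exists and there is a finite measure $\rho\ge dx$ such that*
$$\|R_\lambda g\|_{p,\rho}\le c\|g\|_{p,\rho},\qquad g\in C(\Omega;X).\tag{3}$$

*(ii) A continuous kernel with $k(x,x)>0$ on $\Omega$ belongs to $\mathcal K(X)$ if and only if there is a measure $\rho$ with continuous, strictly positive density such that*
$$\|Kg\|_{p,\rho}\le\|Kg+sg\|_{p,\rho},\qquad s>0,\ g\in C(\Omega;X).\tag{4}$$

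**Proof.** (i) Inequality (3) with $c<1/\theta'$ excludes the function of Lemma 4. By Theorem 3, the condition is sufficient.

Conversely, let $k\in\mathcal K(X)$, $Z=\ell_p(X)$ and $\theta=1/c$. By Lemma 5, $R_\lambda$ satisfies $(G_Z)$. Since $Z\oplus_pZ$ is isometric to $Z$, the set
$$D=\Big\{\|g(\cdot)\|^p-\theta^p\|R_\lambda g(\cdot)\|^p:\ g\in C(\Omega;Z),\ \int\|g\|^p\,dx=1\Big\}$$
is convex in $C(\Omega)$. By (2) and the inequality $s^p-t^p\ge(s-t)^p$ for $s\ge t\ge0$, there is $\delta>0$ such that $\max\varphi\ge\delta$ for all $\varphi\in D$.

Separating $D$ from the open convex set $\{\varphi:\max\varphi<\delta\}$ gives a probability measure $\rho$ with $\int\varphi\,d\rho\ge\delta$ on $D$. By homogeneity,
$$\|g\|_{p,\rho}^p-\theta^p\|R_\lambda g\|_{p,\rho}^p\ge\delta\int\|g\|^p\,dx.$$
This gives (3) and $\rho\ge\delta\,dx$. Rescale $\rho$.

(ii) If (4) holds, every $I+\lambda K$ is injective and (3) holds with $c=1$. So $k$ is admissible.

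Conversely, let $k\in\mathcal K(X)$. Choose probability measures $\rho_\lambda$ satisfying (3) with $c=1+\lambda^{-2}$. For fixed $\nu>0$ and $t=\nu/\lambda$, we have $R_\nu=R_\lambda(tI+(1-t)R_\nu)$. Hence, for large $\lambda$,
$$\|R_\nu g\|_{p,\rho_\lambda}\le\frac{ct}{1-c(1-t)}\|g\|_{p,\rho_\lambda}.$$
The constant tends to $1$ as $\lambda\to\infty$. A weak* limit point $\rho$ therefore makes every $R_\nu$ contractive. Since $R_\nu(Kg+g/\nu)=Kg$, we obtain (4).

It remains to find the density of $\rho$. Fix $\delta\in(0,1)$. Let $\psi,\psi'$ be continuous probability densities supported in a small relatively open ball $U\subset\Omega$, and put $g=\psi-(1-\delta)\psi'$. As the radius tends to zero, $Kg(x)/(\delta k(x,x))\to1$ on $U$, uniformly in $U,\psi,\psi'$.

Differentiating (4) at $s=0$ for this scalar $g$ gives $\int_Ug(Kg)^{p-1}d\rho\ge0$. For all sufficiently small balls, therefore,
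$$\int\psi\,d\rho\ge(1-\delta)^2\int\psi'\,d\rho.$$
With $a_U=\inf_\psi\int\psi\,d\rho$, this says that
$$a_U\,dx\le\rho\le(1-\delta)^{-2}a_U\,dx\quad\text{on }U.$$
Since $\Omega$ is connected and $\rho\ne0$, every $a_U$ is positive. Since $\delta$ is arbitrary, $\rho$ has a density whose logarithm is continuous. ∎

**Remark 2.** Condition (4) says that $K^{-1}$ is accretive after a change of density. For an infinite-dimensional $L_p$ space with $1<p<\infty$, Fubini's theorem reduces it to the scalar inequality
$$\int g\,|Kg|^{p-2}Kg\,d\rho\ge0.$$
Take $p=2$. For the kernels in (ii), the hypothesis of Theorem 1 is then necessary in infinite dimensions, up to multiplying $k$ by a positive function of $x$.

We next develop a way to show that a kernel is not admissible. An *obstruction in $X$* for a real square matrix $(a_{ij})$ consists of vectors $u_i\ne0$ and $v_i$, with $v_i$ outward at $u_i$, such that $u_i+\sum_ja_{ij}v_j=0$ for all $i$. Multiplying rows or columns by positive numbers does not affect the existence of an obstruction.

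**Lemma 7.** *Let $x_1,\dots,x_m\in\Omega$ be distinct, and let $k$ be continuous near every $(x_i,x_j)$. If the matrix $(k(x_i,x_j))$ has an obstruction in $X$, then $k\notin\mathcal K(X)$.*

**Proof.** Choose $t,\delta>0$ such that $\|z-tv_i\|<\|z\|$ whenever $\|z-u_i\|<\delta$. Take continuous probability densities $\psi_i$ with disjoint supports close to the points $x_i$, and put $v=\sum\psi_iv_i$. If the supports and then $\varepsilon>0$ are small enough, the function
$$u=-(I+\varepsilon K)^{-1}Kv$$
lies within $\delta$ of $u_i$ on $\operatorname{supp}\psi_i$. In particular, $u\ne0$.

Put $g=(1-\varepsilon/\lambda)u-v/\lambda$. For large $\lambda$, convexity of the norm gives $\|g(x)\|\le(1-\varepsilon/\lambda)\|u(x)\|$ on $\Omega$. Also $(I+\lambda K)u=\lambda Kg$. Thus, if $R_\lambda$ exists, $u=R_\lambda g$ and (2) fails. ∎

The following lemma turns a vector into any shorter one, in any direction, by steps of the kind that a strongly accretive resolvent takes.

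**Lemma 8.** *Let $\dim Y\ge2$, and let $a,b\in Y$ satisfy $0<\|b\|<\|a\|$. For every large $N$ there are nonzero vectors $a_0=a,a_1,\dots,a_N=b$ such that each $a_{l-1}-a_l$ is outward at $a_l$.*

**Proof.** By inserting a vector of intermediate norm if necessary, we may assume that the segment $[a,b]$ misses $0$. Put $c_l=a+l(b-a)/N$ and
$$\delta_l=\|c_{l-1}\|-2\|c_l\|+\|c_{l+1}\|\ge0,\qquad q_l=1-\delta_l/\|c_{l-1}\|.$$
The sum $\sum_{l=1}^N\delta_l$ telescopes and is at most $2\|b-a\|/N$. For large $N$, therefore, all $q_l>0$ and $\prod q_l>\|b\|/\|a\|$. We can thus choose positive numbers $t_l$ with $t_0=\|a\|$, $t_N=\|b\|$ and $t_l<q_lt_{l-1}$.

Set $a_l=t_lc_l/\|c_l\|$. If $j$ is a norming functional of $c_l$, then
$$\langle c_{l-1},j\rangle=2\|c_l\|-\langle c_{l+1},j\rangle\ge q_l\|c_{l-1}\|.$$
Hence $\langle a_{l-1}-a_l,j\rangle\ge q_lt_{l-1}-t_l>0$. ∎

We come to the comparison theorem.

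**Theorem 5.** *Let $X$ be $p$-closed and let $Y$ be any Banach space. Then $\mathcal K(X)\subset\mathcal K(Y)$ if and only if $Y\preceq X$.*

**Proof.** Sufficiency is part of Theorem 3. For necessity, we may assume that $\dim Y\ge2$. Replacing $X$ by $\ell_p(X)$, we may also assume that $X\oplus_pX$ is isometric to $X$.

For a finite real matrix $C=(c_{ij})_{i\in\mathcal I,j\in\mathcal J}$, put
$$\gamma_X(C)=\sup\Big\{\sum_i\Big\|\sum_jc_{ij}z_j\Big\|:\ z_j\in X,\ \|z_j\|\le1\Big\}.$$
We claim that $\gamma_Y(C)\le\gamma_X(C)$ for every $C$. Suppose not. After scaling, $\gamma_X(C)<1$, while there are unit vectors $y_j\in Y$ such that the numbers $b_i=\|\sum_jc_{ij}y_j\|$ have sum greater than $1$. Delete the rows with $b_i=0$. We construct a kernel in $\mathcal K(X)\setminus\mathcal K(Y)$.

*Step 1: a matrix that distinguishes the spaces.* On the disjoint union $\{0\}\cup\mathcal J\cup\mathcal I$, define a matrix $S$ by
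$$(Sg)_j=g_0,\qquad(Sg)_i=\sum_jc_{ij}g_j,\qquad(Sg)_0=\sum_ig_i.$$
If an $X$-valued tuple satisfies $\|g_a\|\le\|(Sg)_a\|$ at every index $a$, then $\|g_0\|\le\gamma_X(C)\|g_0\|$. Hence $g_0=0$, and then $g=0$.

In $Y$, take a unit vector $e$ and $\theta\in(0,1)$ with $\theta^2\sum b_i>1$. The tuple $g_0=e$, $g_j=\theta y_j$, $g_i=\theta^2b_ie$ satisfies
$$0<\|g_a\|<\|(Sg)_a\|\quad\text{for every }a.\tag{5}$$

*Step 2: replacing each index by a chain.* By (5) and Lemma 8, for a common $N$ we can join each $(Sg)_a$ to $g_a$ by a chain $u_{a,0},\dots,u_{a,N}$ in $Y$. On the indices $m=(a,l)$ with $1\le l\le N$, define a matrix $P$ by
$$(Pz)_{a,1}=(Sz_{\cdot,N})_a,\qquad(Pz)_{a,l}=z_{a,l-1}\quad(l\ge2).$$
Following the chains and using Step 1, we find that, for $X$-valued tuples,
$$\|z_m\|\le\|(Pz)_m\|\text{ for all }m\quad\Longrightarrow\quad z=0.\tag{6}$$
In particular, $A=(a_{mn})=(I-P)^{-1}$ exists. In $Y$, the chains $u$ and the vectors $v=Pu-u$ form an obstruction for $A$.

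*Step 3: the kernel.* Choose smooth probability densities $\psi_n$ with disjoint supports inside $\Omega$. Choose smooth functions $\varphi_m$ equal to $\delta_{mn}$ on $\operatorname{supp}\psi_n$, and put
$$k(x,y)=\sum_{m,n}a_{mn}\varphi_m(x)\psi_n(y).$$
Lemma 7, applied at points $x_n$ with $\psi_n(x_n)>0$, shows that $k\notin\mathcal K(Y)$.

Now let $f\in\mathcal F(X)$ be linear and let $z+KFz=0$. Put $v_n=\int\psi_nFz\,dy$ and $z_m=-(Av)_m$. Then $z=\sum\varphi_mz_m$, so $z$ equals $z_m$ on $\operatorname{supp}\psi_m$. Lemma 6 and integration give $\|z_m-hv_m\|\le\|z_m\|$ for small $h>0$. By convexity,
$$\|z_m\|\le\|z_m+v_m\|=\|(Pz)_m\|.$$
Thus $z=0$ by (6), and $k\in\mathcal K(X)$ by Theorem 3. This contradiction proves the claim.

*Step 4: the quotient map.* Consider the matrices $(\langle z_j,z_i^*\rangle)$ of a fixed size, with $z_j$ and $z_i^*$ in the unit balls $B_X$ and $B_{X^*}$. They form a convex set. Indeed, two such matrices can be combined in $X\oplus_pX$, using the weights $t^{1/p},(1-t)^{1/p}$ on vectors and $t^{1-1/p},(1-t)^{1-1/p}$ on functionals.

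The support function of this set is $\gamma_X$. By the claim, its closure contains every matrix $(\langle y_j,y_i^*\rangle)$ with $y_j\in B_Y$ and $y_i^*\in B_{Y^*}$.

Take an ultrafilter $\mathcal U$ along which the finite subsets exhaust $B_Y$ and $B_{Y^*}$ and the approximation error tends to zero. We obtain maps $\Phi:B_Y\to B_{X_{\mathcal U}}$ and $\Psi:B_{Y^*}\to B_{(X_{\mathcal U})^*}$ with
$$\langle\Phi(y),\Psi(y^*)\rangle=\langle y,y^*\rangle.$$
It follows that $\|\sum t_jy_j\|\le\|\sum t_j\Phi(y_j)\|$. Therefore $\Phi(y)\mapsto y$ extends to a linear contraction from the closed span of $\Phi(B_Y)$ to $Y$. It maps the unit ball onto $B_Y$, so $Y\preceq X$. ∎

**Corollary 1.**

*(i) $\mathcal K(X)=\bigcap_Y\mathcal K(Y)$ if and only if $X$ has trivial type.*

*(ii) If $\dim X=\infty$, then $\mathcal K(X)\subset\mathcal K(\ell_2)$, with equality if and only if $X$ is a Hilbert space.*

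*(iii) For $1<p,q<\infty$, $\mathcal K(L_p[0,1])\subset\mathcal K(L_q[0,1])$ if and only if $q$ lies in the closed interval between $p$ and $2$.*

**Proof.** (i) Sufficiency follows from Lemma 1 and Theorem 3. Conversely, equality gives $\mathcal K(\ell_2(X))\subset\mathcal K(X)\subset\mathcal K(\ell_1)$, so $\ell_1\preceq\ell_2(X)$. Nontrivial type passes from $X$ to $\ell_2(X)$ and is inherited under $\preceq$. Hence $X$ has trivial type.

(ii) Use Dvoretzky's theorem, Theorem 5, and the fact that $X\preceq\ell_2$ exactly when $X$ is a Hilbert space.

(iii) If $L_q\preceq L_p$, then $L_q$ has type $\min(p,2)$ and its dual has type $\min(p',2)$. This forces the stated range. The converse follows from the isometric embedding of $L_q$ in $L_p$ for $p\le q\le2$ [19], and from its dual statement. ∎

We now identify the smallest class. Call $k$ a *signed Green kernel* if every $R_\lambda$ exists and there is a continuous function $m>0$ such that
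$$\int_\Omega|r_\lambda(x,y)|\,m(y)\,dy\le m(x),\qquad x\in\Omega,\ \lambda>0.\tag{7}$$
When $r_\lambda\ge0$ and $m=1$, this is the usual sub-Markov property of the resolvent of a Green function.

**Theorem 6.**

*(i) A kernel is admissible for every Banach space if and only if, for all $\lambda>0$, $R_\lambda$ exists and $|R_\lambda|$ has spectral radius at most $1$.*

*(ii) A continuous kernel with $k(x,x)>0$ on $\Omega$ has this property if and only if it is a signed Green kernel.*

*(iii) For any signed Green kernel and any $X$, equation (1) is uniquely solvable whenever $f$ is continuous and all $f(y,\cdot)-\alpha I$ are accretive for some $\alpha>0$. No Lipschitz or growth condition is needed.*

**Proof.** (i) If $(G_X)$ fails for $R_\lambda$, Lemma 4 gives a nonzero $\varphi=\|g(\cdot)\|$ with $\varphi\le\theta'|R_\lambda|\varphi$. The spectral radius $\varrho$ of $|R_\lambda|$ is then at least $1/\theta'>1$.

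Conversely, suppose that $\varrho>1$. By Lemma 3, there is $\varphi\ge0$ with $|R_\lambda|\varphi=\varrho\varphi$ and $\max\varphi=1$. Given $\eta>0$, compactness provides continuous $s_1,\dots,s_N:\Omega\to[-1,1]$ such that
$$\max_iR_\lambda(s_i\varphi)(x)\ge\varrho\varphi(x)-\eta\qquad(x\in\Omega).$$
The $c_0$-valued function $g=\varphi\cdot(1,s_1,\dots,s_N,0,\dots)$ has $\|g\|_\infty=1$ and $\|g(x)\|-\varrho^{-1}\|R_\lambda g(x)\|\le\eta$. Thus $(G_{c_0})$ fails.

(ii) Condition (7) implies the condition in (i). Conversely, suppose that (i) holds for $k$. The kernels $r_\lambda(\cdot,y)=\lambda(I+\lambda K)^{-1}k(\cdot,y)$ are jointly continuous. Transposing $k$ transposes $r_\lambda$, and transposing a continuous kernel preserves its nonzero spectrum. So (i) also holds for $k(y,x)$.

Apply Theorem 4(ii) to this transposed kernel, with $X=\ell_1$ and $p=1$. Its resolvents are contractions for the norm of $L_1(m\,dx)$, for some continuous $m>0$. Testing with densities that concentrate at $x$ gives (7).

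(iii) Give $C(\Omega;X)$ the norm $\max_x\|g(x)\|/m(x)$. The relation $B=\{(Kg,g):g\in C(\Omega;X)\}$ satisfies $(I+B/\lambda)^{-1}=R_\lambda$. By (7), it is $m$-accretive. The map $z\mapsto F(w+z)-\alpha z$ is continuous and accretive in this norm. By Lemma 2, the inclusion $0\in Bz+F(w+z)$ has exactly one solution. This inclusion is (1) with $u=w+z$. ∎

For smooth kernels, a single kernel can already determine the geometry.

**Theorem 7.** *Let $X$ be any Banach space.*

*(i) Let $x_0$ be an interior point of $\Omega$. Suppose that $k$ is $C^2$ and positive near $(x_0,x_0)$, and that for some $\xi\in\mathbb R^d$,*
$$c:=\partial_s\partial_t\log k(x_0+s\xi,x_0+t\xi)\big|_{s=t=0}\ne0.\tag{8}$$
*If $k\in\mathcal K(X)$, then the norm of $X$ comes from an inner product.*

*(ii) Let $k$ be continuous, symmetric and not of rank one. Suppose that $k$ is $C^2$ and positive on the diagonal in the interior of $\Omega\times\Omega$. Then $k\in\mathcal K(X)$ if and only if $k$ is positive semidefinite and $X$ is a Hilbert space.*

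**Proof.** (i) Write $k(s,t)$ for $k(x_0+s\xi,x_0+t\xi)$. Then
$$\kappa(s,t):=\frac{k(s,t)k(0,0)}{k(s,0)k(0,t)}=1+cst+o(s^2+t^2).$$
By Lemma 7, no matrix $(\kappa(t_i,t_j))$ with distinct small $t_i$ has an obstruction in $X$.

Let $a,b\in X$ span a plane $E$. Let $\mathcal C\subset E\times E$ be the convex cone of nonempty finite sums $\sum_i(v_i,s_iv_i)$, where $s_i\in\mathbb R$ and $v_i\in E$ is outward at $a+s_ib$. By merging terms, we may take the $s_i$ distinct.

We claim that $(0,-b/c)\notin\mathcal C$. Otherwise, take a representation of this point. Put $v_1^\varepsilon=v_1-\varepsilon^2a$ and $v_i^\varepsilon=v_i$ for $i>1$. Then
$$u_i^\varepsilon:=-\sum_j\kappa(\varepsilon s_i,\varepsilon s_j)v_j^\varepsilon=\varepsilon^2\big(a+s_ib+o(1)\big).$$
Outwardness is an open condition, so this is an obstruction for small $\varepsilon$. The claim follows.

Thus $\mathcal C$ is a proper convex cone in a finite-dimensional space, and some nonzero $(a^*,b^*)\in E^*\times E^*$ is nonnegative on it. Define a nonzero linear map $M:E\to E^*$ by
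$$M(ra+sb)=ra^*+sb^*.$$
Suppose that the norm of $E$ has gradient $j(z)$ at $z=a+sb$. Then $Mz$ is nonnegative on the half-plane $\{v:\langle v,j(z)\rangle>0\}$, so it is a nonnegative multiple of $j(z)$. By homogeneity and oddness, this holds outside countably many lines through the origin. By continuity,
$$Q(z):=\langle z,Mz\rangle=\|z\|\,\|Mz\|\qquad(z\in E).$$

If $M$ had rank one, with range spanned by a unit functional $\varphi$, this identity would give $|\varphi(z)|=\|z\|$ on $E$. That is impossible. Hence $M$ is invertible and $Q$ is positive definite.

Identify $E$ with $\mathbb C$ so that $Q(z)=|z|^2$. Then $Mz=(1+i\omega)z$ for some real $\omega$. Outside the exceptional lines, $\nabla\log\|z\|=Mz/Q(z)$. Therefore
$$\frac{d}{d\tau}\log\|e^{i\tau}\|=\omega\quad\text{for almost every }\tau.$$
The function $\log\|e^{i\tau}\|$ is Lipschitz and periodic, so $\omega=0$ and the function is constant. Every plane in $X$ is thus Euclidean, and the parallelogram law holds in $X$.

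(ii) Sufficiency is Theorem 1. Conversely, let $k$ be admissible. Every $I+\lambda K$ with $\lambda>0$ is injective, so $K$ has no negative eigenvalue and $k$ is positive semidefinite. In the interior of $\Omega$ we can therefore write
$$\frac{k(x,y)}{\sqrt{k(x,x)k(y,y)}}=\langle\Phi(x),\Phi(y)\rangle,$$
where the $\Phi(x)$ are unit vectors in a Hilbert space. This normalized kernel attains its maximum $1$ on the diagonal, so its first derivatives vanish there. With $c$ as in (8), it follows that
$$\|\Phi(x_0+s\xi)-\Phi(x_0)\|^2=cs^2+o(s^2).$$
If $c$ vanished for all $x_0$ and $\xi$, then $\Phi$ would be constant and $k$ would have rank one. Hence (i) applies. ∎

## 4. Approximating Solutions of Hammerstein Equations

We now solve (1) using one evaluation of $F$ and one of $K$ per step. As in [4,5], a second sequence approximates $Fu$, and the inertial term goes back to Polyak [22]. The correction $h(d_n-Fu_n)$ below lets us dispense with accretivity of $K$.

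Given $u_1,v_0,v_1\in C(\Omega;X)$, define
$$\begin{cases}d_n=v_n+\beta(v_n-v_{n-1}),\\v_{n+1}=d_n-\sigma\big[Kd_n+u_n-w+h(d_n-Fu_n)\big],\\u_{n+1}=u_n-\tau h(Fu_n-v_n).\end{cases}\tag{9}$$

**Theorem 8.** *Let $X$ be $p$-closed, let $k\in\mathcal K(X)$, and let $f\in\mathcal F(X)$ have constants $\alpha,L$. Fix $\beta\in[0,1)$ and $0<h<\alpha/L^2$. For every sufficiently small $\sigma>0$ there is $\tau_0>0$ with the following property. If $0<\tau\le\tau_0$, then for all $w$ and all starting points, $u_n\to u^*$ and $v_n\to Fu^*$ uniformly on $\Omega$ at a geometric rate, where $u^*$ solves (1).*

**Proof.** *Step 1: equivalent norms.* Let $\lambda>0$ and $1<c<c'$, and take $\rho$ as in (3). Approximating $r_\lambda$ by a bounded kernel gives
$$\|R_\lambda g\|_\infty\le\tfrac12\|g\|_\infty+C\|g\|_{p,\rho}.$$
For small $\eta>0$, therefore, $R_\lambda$ has norm at most $c'$ for the equivalent norm
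$$|||g|||=\|g\|_{p,\rho}+\eta\|g\|_\infty.$$
In particular, every $R_\lambda$ has spectral radius at most $1$ on $C(\Omega;X)$. Each $\zeta$ in the complex spectrum of $K$ thus satisfies $|\lambda\zeta|\le|1+\lambda\zeta|$ for all $\lambda>0$. Hence $\operatorname{Re}\zeta\ge0$.

*Step 2: the first variable.* Put $\lambda=1/h$, $T=I-hF$ and $V(u)=(K+hI)^{-1}(w-Tu)$. The map $V$ is Lipschitz and $V(u^*)=Fu^*$. By Lemma 6 and Step 1, with $c'$ close to $1$, the map
$$H(u):=Tu+hV(u)=(I+\lambda K)^{-1}w+R_\lambda Tu$$
is a contraction for $|||\cdot|||$. Write its constant as $1-a$. Its fixed point is $u^*$, and (9) gives
$$u_{n+1}=(1-\tau)u_n+\tau H(u_n)+\tau h\,(v_n-V(u_n)).\tag{10}$$

*Step 3: the inertial variable.* Put $e_n=(v_n-V(u_n),\,v_{n-1}-V(u_n))$ and
$$M(z,z')=\big((I-\sigma(K+hI))((1+\beta)z-\beta z'),\ z\big).$$
With $\Delta_n=V(u_n)-V(u_{n+1})$, we have
$$e_{n+1}=Me_n+(\Delta_n,\Delta_n).\tag{11}$$
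Every spectral value $s$ of $M$ satisfies
$$(s-1)(s-\beta)=-\sigma(\zeta+h)((1+\beta)s-\beta)$$
for some spectral value $\zeta$ of $K$. Uniformly in $\zeta$, the two roots are
$$\beta+O(\sigma)\qquad\text{and}\qquad1-\frac{\sigma(\zeta+h)}{1-\beta}+O(\sigma^2).$$
Since $\operatorname{Re}\zeta\ge0$, the spectral radius of $M$ is less than $1$ for small $\sigma$. Fix such a $\sigma$, and an equivalent norm $\|\cdot\|_*$ in which $M$ has norm $b<1$.

*Step 4: combining the estimates.* Let $x_n=|||u_n-u^*|||$ and $y_n=\|e_n\|_*$. By (10) and (11), there is $C>0$, independent of $\tau\in(0,1]$, of $w$ and of the starting points, such that
$$x_{n+1}\le(1-a\tau)x_n+C\tau y_n,\qquad y_{n+1}\le by_n+C\tau(x_n+y_n).$$
Put $\varepsilon=a/(2C)$. For small $\tau$,
$$x_{n+1}+\varepsilon y_{n+1}\le(1-a\tau/2)(x_n+\varepsilon y_n).$$
Both conclusions follow. ∎

**Remark 3.** If $k$ satisfies the condition of Theorem 6(i), then Theorem 8 holds in every Banach space $X$. Indeed, (3) for $\ell_2(X)$ implies (3) for $X$, and this is the only place where $p$-closedness was used.

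## 5. Examples

**Example 1** (second-order problems). Let $k$ be the Dirichlet Green function of $-\Delta$ on a smooth bounded domain. By the maximum principle, $r_\lambda\ge0$ and $R_\lambda1\le1$. Thus (7) holds, and Theorem 6(iii) applies in every Banach space. This includes the string equation.

**Example 2** (the hinged beam). The problem
$$u''''+f(x,u)=g,\qquad u(0)=u(1)=u''(0)=u''(1)=0,$$
has the kernel
$$k(x,y)=2\sum_{n\ge1}\frac{\sin n\pi x\,\sin n\pi y}{(n\pi)^4}.$$
By Theorem 7(ii), this kernel is admissible exactly for Hilbert spaces. By Theorem 3, every other space carries a linear $f\in\mathcal F(X)$ for which the unloaded beam has a nonzero solution. This is so even for $\mathbb R^2$ with a norm arbitrarily close to the Euclidean one.

**Example 3** (three positive kernels on $[0,1]$). The kernel $e^{-|x-y|}$ is the Green function of $\frac12(1-d^2/dx^2)$ with $u'(0)=u(0)$ and $u'(1)=-u(1)$. It satisfies (7), so it is admissible for every Banach space. By Theorem 7(ii), the kernels $e^{-|x-y|^2}$ and $1+xy$ are admissible only for Hilbert spaces.

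## 6. Conclusions

For Lipschitz, strongly accretive nonlinearities in a $p$-closed space, we have characterized the kernels that always give a uniquely solvable Hammerstein equation. These kernels determine the space up to mutual $\preceq$, and the inertial algorithm (9) solves all the resulting equations. We make no claim that inertia improves its rate.

Among continuous kernels positive on the diagonal, the signed Green kernels are exactly those admissible for every Banach space. A kernel satisfying the local smoothness and nondegeneracy conditions of Theorem 7(i) can be admissible only for Hilbert spaces. We do not know whether Theorem 5 remains true without $p$-closedness.
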